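# Integrality Gaps at the Base of the Lasserre Hierarchy: Strictly Vector 3-Colorable Graphs Can Need $n^{0.1578}$ Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far Chlamtac's guarantees for graph coloring and hypergraph independent set can be pushed using only the basic semidefinite programs (SDPs) that underlie them. We construct $n$-vertex graphs which are feasible for the first level of his hierarchy for 3-coloring, that is, which have a *strict* vector 3-coloring, and whose chromatic number is at least $n^{0.1578}$. Feige, Langberg and Schechtman obtained a gap of this size only for the weaker, non-strict relaxation. Our gap exceeds the $O(n^{0.1537})$ colors used by a recently announced polynomial time algorithm. We also give polynomial gaps for the SDP of Krivelevich, Nathaniel and Sudakov for 3-uniform hypergraphs, at every density $\gamma\in(\frac12,\frac23)$. Our lower bounds concern these basic relaxations, and are not claimed for higher levels of the hierarchy.

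## 1 Introduction

A better algorithm based on an SDP hierarchy does not by itself show that the hierarchy was needed, since a better rounding of the basic relaxation might do as well. Ruling this out requires an integrality gap.

Chlamtac [9] applied the third level of the Lasserre hierarchy to two problems. The first is finding independent sets in 3-uniform hypergraphs which contain an independent set of size $\gamma n$. Krivelevich, Nathaniel and Sudakov [17] had obtained size $\tilde\Omega(\min\{n,n^{6\gamma-3}\})$, and their SDP gives nothing for $\gamma\le\frac12$. Chlamtac obtained $\Omega(n^{\varepsilon})$ for $\gamma\ge\frac12-\varepsilon$, and with Singh [10] extended this to a polynomial bound for every $\gamma>0$.

The second problem is coloring 3-colorable graphs. Following Karger, Motwani and Sudan [15] and Arora, Chlamtac and Charikar [4], he used $O(n^{0.2072})$ colors. Here no improvement in the integrality gap was proven. The exponent has since dropped several times (see [6, 2]), and Deguchi, Kawarabayashi, Yoneda and Yoneda [11] have announced $0.1537$.

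The first level of the coloring hierarchy asks for unit vectors whose inner product on every edge is *exactly* $-\frac12$. This is the relaxation given by the Lovász $\vartheta$-function, and the analyses in [4, 9, 6] are written for such vectors. If equality is weakened to $\le-\frac12$, Feige, Langberg and Schechtman [13] showed that $n^{0.157}$ colors may be needed. Their proof uses an isoperimetric inequality, which requires the one-sided condition. For equality, the polynomial gaps we know of come from forbidden intersection theorems [14] (see [15, 8]) and have much smaller exponents.

We show that the exponent of [13] survives the passage to equality. In particular:

- Strictly vector 3-colorable graphs can require $n^{0.1578}$ colors. Thus the guarantee of [11] cannot be derived from feasibility of the first level alone.
- At maximum degree $n^{0.6546}$, where [9] obtains its exponent $0.2072$, no argument using only first-level feasibility can go below $0.1573$.
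- The bound $\Delta^{1/3}$ of [15] is tight for the first level up to a factor $\Delta^{O(\tau)}$ when $\Delta=n^\tau$ and $\tau$ is small.

The construction works for every real number of colors $k>2$. A simpler form of the argument shows that, for the SDP of [17], the exponent $6\gamma-3$ is within a factor $4+o(1)$ of optimal as $\gamma\downarrow\frac12$. We do not obtain a lower bound for the third level on either problem.

The plan of sampling points from a high-dimensional geometric graph is taken from [13]. We replace isoperimetry by coordinatewise couplings in the style of Marton [18] and Talagrand [20]. Information-constrained inequalities closely related to our Lemma 4 appear in [5, 3]. We also reduce correlations by conditioning, as in [19, 12]. The new steps are a way to stop the coupling at a prescribed inner product, and a way to make that inner product exact, both with no loss in the exponent.

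Section 2 defines the relaxations and collects the common tools. Section 3 treats hypergraphs and Section 4 treats coloring. Two estimates on discrete inner products are proved in Appendix A.

## 2 SDP relaxations and preliminaries

### 2.1 The basic relaxations

For real $k>2$, a *strict vector $k$-coloring* of a graph assigns unit vectors $u_i$ to the vertices so that $u_i\cdot u_j=-1/(k-1)$ on every edge. For $k=3$ this is equivalent to the relaxation $3COL_1$ of [9]. Indeed, let $e_R,e_B,e_Y$ be planar unit vectors at angles of $120^\circ$. Then $v_{(i,C)}=\frac13v_\emptyset+\frac{\sqrt2}3u_i\otimes e_C$ is a feasible solution.

The relaxation $KNS(H)$ of a 3-uniform hypergraph maximizes $\sum_i\|v_i\|^2$ subject to $\|v_\emptyset\|=1$, $v_\emptyset\cdot v_i=\|v_i\|^2$, and $\|v_i+v_j+v_l-v_\emptyset\|\le1$ on every hyperedge. Take $v_i=\gamma v_\emptyset+\sqrt{\gamma(1-\gamma)}\,u_i$ with unit vectors $u_i\perp v_\emptyset$. The objective is then $\gamma n$, and the hyperedge constraint becomes
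$$u_i\cdot u_j+u_i\cdot u_l+u_j\cdot u_l\le-3\cdot\frac{2\gamma-1}{2-2\gamma}.\tag{1}$$

We write $\alpha$ for the independence number. Logarithms are natural.

### 2.2 Dense relations and sampling

**Definition 1.** An $a$-ary relation $R$ on a probability space $(\Omega,\nu)$ is *$(\mu,p)$-dense* if, whenever $A_1,\dots,A_a$ have measure at least $\mu$, independent random points of $A_1,\dots,A_a$ satisfy $R$ with probability at least $p$.

The next lemma is a standard container argument (cf. [16, 13]).

**Lemma 2.** *Let $R$ be a symmetric $(\mu,p)$-dense relation of arity 2 or 3, with $\mu\le\fr12$. The (hyper)graph that $R$ defines on $n$ independent random points satisfies, with probability $1-o(1)$,*
$$\alpha=O\big(\mu n+p^{-1}\log(1/\mu)\log n\big).$$

*Proof.* Consider arity 3, and let $I$ be an independent set. We maintain $F\subseteq I$ and $C\subseteq\Omega$ with $I\setminus F\subseteq C$, starting from $F=\emptyset$ and $C=\Omega$. While $\nu(C)>\mu$, let
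$$C'=\{v\in C:\Pr_{y,z\in C}[(v,y,z)\in R]<p\}.$$
Density gives $\nu(C')<\mu$. If $I\setminus F\subseteq C'$, replace $C$ by $C'$ and stop. Otherwise move some $v\in I\setminus F$ outside $C'$ into $F$. The set
$$U=\{y\in C:\Pr_{z\in C}[(v,y,z)\in R]\ge p/2\}$$
is at least a $p/2$ fraction of $C$. If $I\setminus F$ misses $U$, delete $U$ from $C$. If not, move some $y\in(I\setminus F)\cap U$ into $F$, and delete all $z$ with $(v,y,z)\in R$. For arity 2, define $C'$ analogously and delete the neighbors of $v$.

There are at most $f=\lceil2\log(1/\mu)/p\rceil$ deletion steps. The final $C$ has measure at most $\mu$, and is determined by the record of chosen vertices. There are at most $(n+1)^{2f}$ records.

Fix a record and condition on its points. For $x\ge6\mu n$, the probability that at least $x$ other points fall in $C$ is at most $2^{-x}$. Taking $x=6\mu n+3f\log_2(n+1)$, a union bound gives $|I|\le2f+x$. □

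**Lemma 3.** *Let $R$ be a $(\mu,p)$-dense binary relation on $\Omega$. For each $(x,y)\in R$, let $R_{xy}$ be a $(\mu',p')$-dense binary relation on a finite space $\Omega'$. Then*
$$\{((x,a),(y,b)):(x,y)\in R,\ (a,b)\in R_{xy}\}$$
*is $(2\mu+2\mu',\,pp'/4)$-dense on $\Omega\times\Omega'$.*

*Proof.* For arbitrary sets $A,B$, the measure of $R\cap(A\times B)$ is at least $p(\nu(A)-\mu)_+(\nu(B)-\mu)_+$. Integrating over level sets gives, for $f,g:\Omega\to[0,1]$,
$$\mathbb E[f(x)g(y)1_R(x,y)]\ge p(\mathbb Ef-\mu)_+(\mathbb Eg-\mu)_+.$$
Now let $A,B\subseteq\Omega\times\Omega'$ have fibers $A_x,B_y$. Take $f(x)=(\nu(A_x)-\mu')_+$ and $g(y)=(\nu(B_y)-\mu')_+$. The related pairs in $A\times B$ have measure at least $pp'(\nu(A)-\mu-\mu')_+(\nu(B)-\mu-\mu')_+$, which proves the claim. □

### 2.3 Gaussian couplings

For a density $f$ on $\mathbb R$ with differential entropy $h(f)$, put $\sigma(f)=e^{h(f)}/\sqrt{2\pi e}$. The variance of $f$ is at least $\sigma(f)^2$.

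**Lemma 4.** *Let $f_1,\dots,f_a$ be densities with bounded support and finite entropy. Let $r>0$, and suppose the $a\times a$ matrix $\Gamma$ with diagonal entries $1$ and other entries $-r$ is positive definite. Then there is a coupling $(\xi_1,\dots,\xi_a)$ such that:*

1. *$\mathbb E(\xi_i-\xi_j)^2\ge2(1+r)\sigma(f_i)\sigma(f_j)$ for $i\ne j$.*
2. *Under the coupling, its log-likelihood ratio against the product law has mean $-\frac12\log\det\Gamma$, and finite variance depending only on $\Gamma$.*

*Proof.* Let $G\sim N(0,\Gamma)$ and $\xi_i=\psi_i(G_i)$, where $\psi_i$ is the increasing map carrying the standard normal density $\varphi$ to $f_i$. These maps are injective, so the likelihood ratio equals that of $G$. This gives (2).

Almost everywhere $\psi_i'=\varphi/(f_i\circ\psi_i)$, so $\mathbb E\log\psi_i'(G_i)=\log\sigma(f_i)$. Let $\varphi_u$ be the bivariate normal density with correlation $u$. It is the $u$-derivative of the corresponding distribution function. Hoeffding's covariance identity therefore gives
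$$-\mathrm{Cov}(\xi_i,\xi_j)=\int_{-r}^0\iint\varphi_u(x,y)\,d\psi_i(x)\,d\psi_j(y)\,du.$$
Discard the singular parts of $d\psi_i$ and $d\psi_j$. By Jensen's inequality, the inner double integral is at least
$$\exp(\mathbb E\log\psi_i'+\mathbb E\log\psi_j')=\sigma(f_i)\sigma(f_j).$$
Adding the two variances gives (1). □

From now on $s$ is a large integer, and $o(\cdot)$ refers to $s\to\infty$. Set
$$m=s^7,\qquad b=s^{23},\qquad d=mb=s^{30}.$$
Let $\Omega\subset\mathbb R^d$ be the product of $m$ balls of radius $\sqrt b$ in $\mathbb R^b$, with the uniform probability measure $\nu$. We call the $m$ groups of coordinates *blocks*. Write $\bar x=x/\sqrt d$, so that $\|\bar x\|\le1$ on $\Omega$. Stirling's formula gives
$$\log\mathrm{vol}(\Omega)=\tfrac d2\log(2\pi e)-o(d).\tag{2}$$

Let $X$ be uniform on $A\subseteq\Omega$. An *exposure* of $X$ reveals its coordinates in order, possibly interleaved with bits that are functions of $X$. What has been revealed determines which item comes next. Let $\sigma_i$ denote $\sigma$ of the conditional density of $X_i$ just before it is revealed.

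**Lemma 5.** *Fix $t\in(0,1)$. Let $X,Y$ be uniform on sets of measure at least $(1-t)^{d/2}$, with exposures using $o(d)$ bits in expectation. Then, under any coupling, the quantities $\sigma_i$ for $X$ and $\sigma_i'$ for $Y$ satisfy*
$$\frac1d\sum_i\mathbb E[\sigma_i\sigma_i']\ge1-t-o(1).$$

*Proof.* At every stage, the unrevealed coordinates of $X$ are uniform on some set. The conditional density or probability of the next item is the ratio of the new volume to the old one. Hence the negative logarithms of these ratios sum to $\log\mathrm{vol}(A)$.

Each bit contributes at most $\log2$ in conditional expectation. By (2), it follows that $\frac1d\sum_i\mathbb E\log\sigma_i\ge\frac12\log(1-t)-o(1)$. The same holds for $Y$. Now apply Jensen's inequality to the exponential function. □

## 3 Hypergraphs with no large independent sets

**Theorem 6.** *Let $\gamma\in(\frac12,\frac23)$ and $\rho=\frac{2\gamma-1}{2-2\gamma}$. Let $0<t<\frac{1-2\rho}3$ and $r=\frac{\rho+t}{1-t}$, and put*
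$$\theta=\frac{\log[(1+r)^2(1-2r)]}{\log[(1-t)(1+r)^2(1-2r)]}<1.$$
*For every $\varepsilon>0$ and all large $n$, there is an $n$-vertex 3-uniform hypergraph $H$ such that $KNS(H)$ has value at least $\gamma n$ and $\alpha(H)\le n^{\theta+\varepsilon}$.*

As $\gamma\downarrow\frac12$, the choice $t=\rho$ gives $\theta=12\rho+O(\rho^2)=(4+o(1))(6\gamma-3)$. Together with Theorem 9 of [9], this shows that the third level has a polynomially better worst-case guarantee than $KNS$ also on an interval above $\frac12$.

*Proof of Theorem 6.* Let $R$ be the ternary relation
$$\bar x\cdot\bar y+\bar x\cdot\bar z+\bar y\cdot\bar z\le-3\rho$$
on $\Omega$. Increase $r$ slightly, keeping $r<\frac12$ and changing $\theta$ by less than $\varepsilon/2$. Now $r(1-t)-t>\rho$.

Take $X,Y,Z$ uniform on three sets of measure at least $\mu=(1-t)^{d/2}$. Expose them with no bits, and couple their conditional laws at each coordinate by Lemma 4. This preserves the three marginals. By Lemma 5,
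$$\mathbb E[\bar X\cdot\bar Y]\le1-\tfrac12\mathbb E\|\bar X-\bar Y\|^2\le1-(1+r)(1-t)+o(1),$$
which is below $-\rho$ by a constant. The same holds for the other two pairs. As the inner products are bounded, $R$ holds with probability $\Omega(1)$ under the coupling.

Put $c=-\frac12\log[(1+r)^2(1-2r)]$. By Lemma 4(2) and Chebyshev's inequality, the total log-likelihood ratio is at most $cd+d^{2/3}$ with probability $1-o(1)$. Thus $R$ is $(\mu,e^{-cd-o(d)})$-dense.

Given $n$, choose $s$ so that $\log n=\log(1/\mu)+cd+o(d)$. Lemma 2 yields a hypergraph with $\alpha\le e^{cd+o(d)}\le n^{\theta+\varepsilon}$. Extend each sampled $\bar x$ to a unit vector, using a coordinate private to that vertex. These vectors satisfy (1). □

## 4 Strict vector colorings with no large independent sets

**Theorem 7.** *Let $k>2$, $\rho=\frac1{k-1}$ and $0<t<\min\{\rho,\frac{1-\rho}2\}$. Define*
$$\Lambda=\log\frac{1-t}{(1+\rho)(1-\rho-2t)},\qquad\beta=\frac{-\log(1-t)}\Lambda,\qquad\tau=1+\frac{\log(1-\rho^2)}\Lambda.$$
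*For every $\varepsilon>0$ and all large $n$, there is a strictly vector $k$-colorable graph on $n$ vertices with maximum degree at most $n^{\tau+\varepsilon}$ and $\alpha\le n^{1-\beta+\varepsilon}$.*

For $k=3$, the choice $t=0.13$ gives $\beta=0.15782\ldots$ and $\tau=0.67397\ldots$. The choice $t=0.122$ gives $\beta=0.15732\ldots$ and $\tau=0.6521\ldots$.

**Corollary 8.** *For all large $n$, some $n$-vertex graph is feasible for $3COL_1$ and has chromatic number at least $n^{0.1578}$. With maximum degree at most $n^{0.6546}$, the exponent $0.1573$ is attainable.*

As $t\to0$, we have $\tau\to0$ and $\beta/\tau\to1-2/k$, the exponent of [15]. For $k=3$, expanding in $t$ gives
$$\frac{\tau}{3\beta}=1+2t+O(t^2),\qquad\tau=\frac{3t}{\log(4/3)}+O(t^2).$$
This limits the gain $c$ in guarantees of the form of Theorem 15 of [9].

**Corollary 9.** *Suppose every graph which is feasible for $3COL_1$ and has maximum degree at most $\Delta=n^\tau$ contains an independent set of size $\tilde\Omega(n\Delta^{-1/(3+3c)})$. Then $c\le\frac23\log(\frac43)\,\tau+O(\tau^2)$ as $\tau\to0$.*

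For large $k$, taking $t$ just below $\rho$ gives $\alpha\le n^{4/k+O(1/k^2)}$. For comparison, Alon and Kahale [1] guarantee $\alpha\ge\tilde\Omega(n^{3/(k+1)})$.

### 4.1 Overview of analysis

The coupling of Section 3 drives the inner product below a threshold. We now have to hit one value. Stopping the coupling early is not enough, because the conditional expectation of $\bar X\cdot\bar Y$ may jump over the target. For example, one coordinate of $X$ may reveal a great deal about all the others.

We handle this with two observations. First, the conditional mean of $\bar X$ is a bounded martingale, so it makes few large moves. Second, revealing a few bits makes the conditional covariances of $\bar X$ and $\bar Y$ small. After that, even large moves of the two means hardly change their inner product, provided the moves are independent.

Before each block, we therefore reveal whether a large move is coming, and we correlate the block only if it is not. Almost all blocks are correlated, so the exponent is unchanged. With high probability all steps are small, so the inner product passes through a narrow window around the target.

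To remove the remaining error, we append short random vectors of much higher dimension. Their dimension does not affect the number of vertices, since Lemma 2 depends only on $\mu$ and $p$. Each appended vector shrinks the error at a cost of $e^{-o(d)}$ in probability, and the last one makes it zero.

### 4.2 Reaching a narrow window

**Lemma 10.** *Fix $r,t,\rho'\in(0,1)$ with $t<\rho'<r(1-t)-t$. Then the relation*
$$|\bar x\cdot\bar y+\rho'|\le3s^{-3}$$
*on $\Omega$ is $\big((1-t)^{d/2},\,(1-r^2)^{d/2}e^{-o(d)}\big)$-dense.*

*Proof.* Put $w=s^{-3}$, $\delta=s^{-14}$ and $c=-\frac12\log(1-r^2)$. Let $X,Y$ be uniform on sets $A,B$ of measure at least $(1-t)^{d/2}$. All estimates below are uniform in $A$ and $B$.

*The exposure.* To *clean* $X$, repeat the following step for as long as possible. Choose the first unit vector $e$, from a fixed countable dense set, for which $e\cdot\bar X$ has conditional variance greater than $\delta$. Reveal whether $e\cdot\bar X$ exceeds its conditional mean. When cleaning ends, the conditional covariance of $\bar X$ has operator norm at most $\delta$.

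Round $0$ is a cleaning. For $1\le j\le m$, round $j$ reveals block $j$ and then cleans. Let $z_j$ be the conditional mean of $\bar X$ after round $j$.

In one cleaning step, let $\xi$ be the centered projection. Since $|\xi|\le2$, we have $\mathbb E|\xi|\ge\delta/2$. So the conditional mean of $\bar X$ moves by at least $\delta^2/4$ in expected squared norm. Its total expected squared movement is at most $1$. Hence all rounds together use at most $4/\delta^2=4s^{28}$ cleaning bits in expectation.

Define the *flag* of round $j$ to be $1$ if $\|z_j-z_{j-1}\|>w$, and $0$ otherwise. The expected number of flags equal to $1$ is at most $w^{-2}$. Now modify the exposure by revealing each flag at the start of its round, keeping all other items as already defined. The flag is a function of the original items up to the end of that round. Thus the information available at the end of each round is unchanged, and so is $z_j$. The exposure uses $o(d)$ bits in expectation.

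Expose $Y$ in the same way, with conditional means $z_j'$, and put $M_j=z_j\cdot z_j'$. Let $\mathbf P$ be the law under which $X$ and $Y$ are independent. In the decomposition
$$\bar X\cdot\bar Y-M_j=(\bar X-z_j)\cdot\bar Y+z_j\cdot(\bar Y-z_j'),$$
the two terms are conditionally centered and uncorrelated under $\mathbf P$. Therefore
$$\mathbb E_{\mathbf P}\big[(\bar X\cdot\bar Y-M_j)^2\mid\text{rounds }0,\dots,j\big]\le2\delta.\tag{3}$$

*The coupling.* Define a second law $\mathbf Q$ by running the two exposures together. Draw all bits independently from their respective conditional laws. In a round where both flags are $0$, couple each pair of coordinates by Lemma 4. In the other rounds, draw the coordinates independently. Each item has its correct conditional law given the joint past, so both marginals are preserved.

*The process starts above the target.* Round $0$ partitions $A$ into cells, and this partition has entropy $O(s^{28})$. With probability $1-o(1)$, the cell of $X$ has volume at least $e^{-s^{29}}\mathrm{vol}(A)$. The Gaussian entropy bound shows that its log-volume is at most $\frac d2\log\big(2\pi e(1-\|z_0\|^2)\big)$. By (2), $\|z_0\|^2\le t+o(1)$, and similarly for $z_0'$. Hence, with probability $1-o(1)$,
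$$M_0\ge-t-o(1)>-\rho'.$$

*It often ends below the target.* At a coupled coordinate,
$$\mathbb E_{\mathbf Q}[(X_i-Y_i)^2\mid\text{past}]\ge2(1+r)\sigma_i\sigma_i'.$$
At an independent coordinate the bound is $2\sigma_i\sigma_i'$. The shortfall is at most $\mathbb E_{\mathbf Q}[X_i^2+Y_i^2\mid\text{past}]$.

In expectation there are at most $2w^{-2}$ independent rounds, and every block has squared norm at most $b$. So the total expected shortfall is at most $4bw^{-2}=o(d)$. Lemma 5 now gives
$$\mathbb E_{\mathbf Q}M_m=\mathbb E_{\mathbf Q}[\bar X\cdot\bar Y]\le1-(1+r)(1-t)+o(1).$$
This is below $-\rho'$ by a constant. Since $M_m\ge-1$, we get $\mathbf Q[M_m\le-\rho']=\Omega(1)$.

*It does not jump.* If both flags of round $j$ are $0$, then $|M_j-M_{j-1}|\le2w$. Given the earlier rounds, the laws of round $j$ under $\mathbf Q$ and $\mathbf P$ agree on the event that some flag is $1$. Under $\mathbf P$, the value $M_j$ is a conditional expectation of $\bar X\cdot\bar Y$. So (3) and Chebyshev's inequality give
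$$\mathbf Q\big[|M_j-M_{j-1}|>2w\big]\le\delta/w^2.$$
A union bound over the rounds gives $m\delta/w^2=1/s$.

*Conclusion.* With $\mathbf Q$-probability $\Omega(1)$, there is thus a first round $J$ with $|M_J+\rho'|\le2w$.

Only coupled coordinates contribute to the log-likelihood ratio of $\mathbf Q$ against $\mathbf P$. Each contributes a term with conditional mean $c$ and bounded variance. By the martingale maximal inequality, the running total stays below $cd+d^{2/3}$ with $\mathbf Q$-probability $1-o(1)$. Changing measure at round $J$, we obtain
$$\mathbf P[J\text{ exists}]\ge e^{-cd-o(d)}.$$
Finally, given the first $J$ rounds, (3) shows that $|\bar X\cdot\bar Y-M_J|\le w$ with $\mathbf P$-probability $1-o(1)$. □

### 4.3 Reaching an exact value

We use two estimates on discrete cubes with the uniform measure. They are in the spirit of the forbidden intersection and gap-Hamming theorems [14, 7]. The forms we need are proved in Appendix A.

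**Lemma 11.** *For every $D$ and $|\lambda|\le\frac14$, the relation $|x\cdot y-\lambda D|\le12d+2\sqrt D$ on $\{\pm1\}^D$ is $(e^{-d},\frac14e^{-4\lambda^2D})$-dense.*

**Lemma 12.** *Let $D=d^8$, with $d$ large. Uniformly over integers $|j|\le3\sqrt D$, the relation $x\cdot y=j$ on $\{-1,0,1\}^D$ is $(e^{-d},\Omega(D^{-1/2}))$-dense.*

*Proof of Theorem 7.* Put $r_0=\frac{\rho+t}{1-t}<1$, and note that $(1-t)(1-r_0^2)=e^{-\Lambda}$. Fix $r$ slightly larger than $r_0$. Then fix $\rho'$ with $\rho<\rho'<r(1-t)-t$.

*The graph.* Set
$$W=d^8=s^{240},\qquad K=sW,\qquad T=\lceil\rho'K\rceil,\qquad D_i=ds^i\quad(2\le i\le210).$$
Each $W/D_i$ is an integer, and $D_{210}=W$. Our probability space consists of the tuples
$$v=(x,a_2,\dots,a_{210},a_*)\in\Omega\times\prod_{i=2}^{210}\{\pm1\}^{D_i}\times\{-1,0,1\}^W.$$
Let $\tilde x\in\mathbb Z^d$ be $\sqrt K\,\bar x$ with every coordinate rounded toward zero. Define
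$$S(v,v')=\tilde x\cdot\tilde x'+\sum_{i=2}^{210}\frac W{D_i}\,a_i\cdot a_i'+a_*\cdot a_*'.$$
Sample $n$ independent tuples, and join $v$ to $v'$ if $S(v,v')=-T$.

*The vector coloring.* The kernel $S$ is positive semidefinite, and $S(v,v)\le K+210W$. For large $s$ this is at most $T/\rho$. So $(\rho/T)S$ is the Gram matrix of vectors of norm at most $1$, whose inner product on every edge is exactly $-\rho$. Private coordinates extend them to unit vectors.

*Density.* We add the terms of $S$ one at a time, and track the integer *error* $E$, defined as $T$ plus the partial sum. Rounding changes the first term by at most $2\sqrt{dK}$. So the relation of Lemma 10 ensures that after this term
$$|E|\le3Ks^{-3}+2\sqrt{dK}+1\le4Ws^{-2}.$$

For the term with index $i$, apply Lemma 11 with $D=D_i$ and $\lambda=-E/W$. The new error is $(W/D_i)(a_i\cdot a_i'-\lambda D_i)$, so it satisfies
$$|E|\le W\big(12s^{-i}+2D_i^{-1/2}\big).\tag{4}$$
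In particular, $|\lambda|\le\frac14$ at every step. For $i=2$ we have $\lambda^2D_2\le16d/s^2$. For $i\ge3$, the bound (4) from the previous step gives
$$\lambda^2D_i\le288\,ds^{2-i}+8s=o(d).$$
Thus each of these relations is $(e^{-d},e^{-o(d)})$-dense.

After the step $i=210$ we have $|E|\le12d+2\sqrt W\le3\sqrt W$. Lemma 12 with $j=-E$ makes the final error zero.

We have composed a constant number of relations, and $e^{-d}\le(1-t)^{d/2}$. By Lemma 3, the edge relation is $(\mu,p)$-dense with
$$\mu=O\big((1-t)^{d/2}\big),\qquad p=(1-r^2)^{d/2}e^{-o(d)}.$$

*Independence number.* Let $\Lambda'=-\log[(1-t)(1-r^2)]$. Given $n$, choose $s$ so that $\log n=(\Lambda'/2+o(1))d$. By Lemma 2, with probability $1-o(1)$,
$$\alpha\le n(1-t)^{d/2}e^{o(d)}=n^{1+\log(1-t)/\Lambda'+o(1)}.$$

*Degree.* The appended terms of $S$ total at most $210W=o(K)$ in absolute value. So every edge has $\bar x\cdot\bar x'\le-\rho$. For fixed $x$, this confines $x'$ to a ball of radius $\sqrt{d(1-\rho^2)}$. By (2), that ball has measure at most $(1-\rho^2)^{d/2}e^{o(d)}$. A Chernoff bound shows that, with probability $1-o(1)$, all degrees are at most $n^{1+\log(1-\rho^2)/\Lambda'+o(1)}$.

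Since $\Lambda'\to\Lambda$ as $r\to r_0$, the theorem follows. □

## A Inner products between large sets

In both proofs, $X$ and $Y$ are uniform on sets $A$ and $B$ of measure at least $e^{-d}$.

*Proof of Lemma 11.* Couple $X$ and $Y$ one coordinate at a time. At coordinate $i$, let $p,p'$ be the two conditional laws, with means $g_i,g_i'$. If $|g_i|,|g_i'|\le\frac12$, use the joint law
$$p(x)p'(y)+\lambda xy/4.$$
Otherwise use the product law. In the first case $p(x)p'(y)\ge\frac1{16}$, so this is a valid coupling. Its $\chi^2$-divergence from the product law is at most $\frac{\lambda^2}{16}(\frac{16}3)^2\le2\lambda^2$. Hence the resulting law $\mathbf Q$ has relative entropy at most $2\lambda^2D$ with respect to the independent law $\mathbf P$.

The chain rule and Pinsker's inequality give $\sum_i\mathbb Eg_i^2\le2d$, and likewise for $g_i'$. In both cases of the coupling,
$$\big|\mathbb E_{\mathbf Q}[X_iY_i\mid\text{past}]-\lambda\big|\le\tfrac32(g_i^2+g_i'^2).$$
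The martingale part of $X\cdot Y$ has variance at most $D$. Therefore
$$\mathbb E_{\mathbf Q}|X\cdot Y-\lambda D|\le6d+\sqrt D,$$
and the required event $\mathcal E$ has $\mathbf Q(\mathcal E)\ge\frac12$. By data processing,
$$\tfrac12\log(1/\mathbf P(\mathcal E))-\log2\le2\lambda^2D.\qquad\square$$

*Proof of Lemma 12.* Take $X,Y$ independent. Let $\phi(\theta)=\mathbb Ee^{\mathrm i\theta X\cdot Y}$, and let $\phi_0$ be the same function when both sets are the whole cube. We compare the two on $[-\pi,\pi]$.

Let $L$ be the $3\times3$ matrix with entries $e^{\mathrm i\theta xy}/3$. The entries of $LL^*$ are $(1+2\cos\theta(x-x'))/9$. Bounding its absolute row sums gives
$$\|L\|^2\le\frac{6+|1+2\cos\theta|}9\le1-\frac{\theta^2}{45}.$$
Applying $L^{\otimes D}$ to the indicators of $A$ and $B$, we get $|\phi(\theta)|\le e^{d-\theta^2D/90}$. Thus both $|\phi|$ and $|\phi_0|$ are at most $e^{-d}$ when $|\theta|\ge\theta_0:=\sqrt{180d/D}$.

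For smaller $\theta$ we use Marton's inequality [18]. It states that a law with relative entropy at most $d$ with respect to a product law on $D$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{dD/2}$. Choose independent couplings $(X,X')$ and $(Y,Y')$ of this kind, with $X',Y'$ uniform on the cube. Then $\mathbb E\|X-X'\|$ and $\mathbb E\|Y-Y'\|$ are at most $2(dD)^{1/4}$.

For a fixed vector $v$ and $u>0$, Jensen's inequality and Hoeffding's lemma give
$$u\,\mathbb E|v\cdot Y|\le d+\log2+u^2\|v\|^2/2.$$
Optimizing $u$ yields $\mathbb E|v\cdot Y|\le2\sqrt d\,\|v\|$, and the same holds for $X'$. Writing $X\cdot Y-X'\cdot Y'=(X-X')\cdot Y+X'\cdot(Y-Y')$, we conclude that
$$|\phi(\theta)-\phi_0(\theta)|\le8|\theta|\,d^{3/4}D^{1/4}.$$
Since $D=d^8$, Fourier inversion now gives
$$\big|\Pr[X\cdot Y=j]-\Pr[X'\cdot Y'=j]\big|=O\big(\theta_0^2d^{3/4}D^{1/4}+e^{-d}\big)=O\big(d^{-1/4}D^{-1/2}\big).$$
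Finally, $X'\cdot Y'$ is a sum of $D$ independent, identically distributed, centered variables with support $\{-1,0,1\}$. By the local central limit theorem, it equals each integer $|j|\le3\sqrt D$ with probability $\Omega(D^{-1/2})$. □
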